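\documentclass{article}
\usepackage[margin=1.1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tcolorbox}
\usepackage[round]{natbib}

\newtheorem{theorem}{Theorem}
\newtheorem{proposition}[theorem]{Proposition}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\K}{\mathbb{K}}
\newcommand{\I}{\mathbb{I}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\MBK}{\mathbb{M}_{\mathrm{BK}}}
\newcommand{\MF}{\mathbb{M}_{\mathcal{F}}}
\newcommand{\cpi}{\pi_{\mathrm{CHK}}}
\newcommand{\mpi}{\pi_{\mathrm{MIX}}}
\newcommand{\one}{\mathbf{1}}

\begin{document}

\title{Bandits of Unknown Means and Variances without Normality:\\
\large Asymptotic Optimality on a Maximal Class, and Finite Horizon Bounds with a Constant Remainder}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Consider a controller who repeatedly samples one of $N\ge2$ populations in order to maximize her expected total outcome. For i.i.d.\ normal populations of unknown means and variances, Cowan, Honda and Katehakis gave a policy with regret at most $\MBK\ln n+O((\ln n)^{3/4}\ln\ln n)$, where $\MBK$ is the optimal constant. We determine how far the normality assumption can be relaxed without increasing that constant. The answer is a nonparametric class $\cF$, defined by an explicit inequality, that contains every normal scale mixture with a finite mean. We construct an index policy that is asymptotically optimal over all members of $\cF$ with bounded densities. Its constant equals $\MBK$ for normal populations and is strictly smaller for non-normal scale mixtures of the same means and variances. Under a fourth moment condition on the inferior populations its regret is at most $\MBK\ln n+C$ for every $n$, with $C$ explicit, even if an adversary changes the laws within $\cF$ from draw to draw, subject to unknown variance bounds. Conversely, every class of densities that contains the normal laws, is closed under mixing at a fixed mean, and admits a consistent policy with the normal constant lies inside $\cF$.
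\end{abstract}

\section{Introduction and Summary}

A controller has access to $N\ge2$ populations, or bandits, and samples one of them at each time $t=1,2,\ldots$. The $k$th outcome of bandit $i$ is $X^i_k$. Until further notice the outcomes are independent, and those of bandit $i$ have an unknown law $F_i$ with finite mean $\mu_i$. Put $\mu^*=\max_i\mu_i$ and $\Delta_i=\mu^*-\mu_i$. We write $\bar X^i_k$ for the average of the first $k$ outcomes of bandit $i$, and $S_i^2(k)=k^{-1}\sum_{j\le k}(X^i_j-\bar X^i_k)^2$. The mean of a law $F$ is $\mu(F)$, the Kullback--Leibler divergence is $\I(P;F)$, and $x_\pm=\max(\pm x,0)$.

A policy $\pi$ selects bandit $\pi(t)$ at time $t$ on the basis of earlier outcomes. If $T^i_\pi(n)$ counts the samples of bandit $i$ up to time $n$, the regret is
\[
R_\pi(n)=\sum_{i=1}^N\Delta_i\,\E\big[T^i_\pi(n)\big].
\]
The policy is \emph{uniformly fast convergent} (UFC), or consistent, on a class $\mathcal C$ of laws if $R_\pi(n)=o(n^\alpha)$ for all $\alpha>0$ whenever $F_1,\ldots,F_N\in\mathcal C$. Every such policy satisfies, for all $F_1,\ldots,F_N\in\mathcal C$,
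\begin{equation}\label{eq:bk}
\liminf_{n\to\infty}\frac{R_\pi(n)}{\ln n}\ \ge\ \sum_{i:\Delta_i>0}\frac{\Delta_i}{\inf\{\I(F_i;F):F\in\mathcal C,\ \mu(F)>\mu^*\}}.
\end{equation}
This is the bound of \citet{bk96}; see \citet[Theorem 1]{gms19} for arbitrary $\mathcal C$. A policy that attains it throughout $\mathcal C$ is \emph{asymptotically optimal} on $\mathcal C$. For the class of normal laws the right side is
\[
\MBK(\underline\mu,\underline\sigma^2)=\sum_{i:\Delta_i>0}\frac{\Delta_i}{K_i},
\qquad K_i=\frac12\ln\Big(1+\frac{\Delta_i^2}{\sigma_i^2}\Big).
\]
\citet{chk15} attained this constant with the following policy.

\begin{tcolorbox}[colback=blue!1,arc=3pt]
\textbf{Policy $\cpi$}
\begin{itemize}
\item[i)] Begin with three samples of every bandit.
\item[ii)] At time $t+1>3N$, choose a bandit $i$ maximizing
\[
\bar X^i_k+S_i(k)\sqrt{t^{2/(k-2)}-1},\qquad k=T^i_\pi(t).
\]
\end{itemize}
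\end{tcolorbox}

Their main result (Theorems 3--5 therein) is that for i.i.d.\ normal bandits
\begin{equation}\label{eq:chk}
R_{\cpi}(n)\le\MBK(\underline\mu,\underline\sigma^2)\ln n+O\big((\ln n)^{3/4}\ln\ln n\big).
\end{equation}

Enlarging $\mathcal C$ can only increase the right side of \eqref{eq:bk}. One would therefore expect a controller who is unsure of normality to pay more than $\MBK\ln n$, even when the bandits happen to be normal. We show that there is a large class for which she pays nothing, and we identify the largest one.

For a level $m\in\mathbb R$ and a pair $\vartheta=(y,s)\in\mathbb R\times(0,\infty)$, define the \emph{kernel}
\[
h_m(x;\vartheta)=\frac{(m-y)_+}{s}\exp\Big(\frac12-\frac{(x-y)^2}{2s^2}\Big).
\]
Let $\cF$ be the class of laws $F$ with a finite mean such that
\begin{equation}\label{eq:class}
\int h_{\mu(F)}(x;\vartheta)\,F(dx)\le1\qquad\text{for all }\vartheta,
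\end{equation}
and let $\cF_b$ consist of the members of $\cF$ with a bounded density. Condition \eqref{eq:class} says that after any normal noise is added, the density at distance $z$ below the mean is at most $1/(z\sqrt{2\pi e})$.

For $F=N(\mu,\sigma^2)$ the integral in \eqref{eq:class} is $ze^{(1-z^2)/2}\le1$, where $z=(\mu-y)_+/\sqrt{s^2+\sigma^2}$. At a fixed mean the condition is linear in $F$. Hence $\cF$ contains every normal scale mixture with a finite mean, including the contaminated normal, Laplace and logistic laws, and Student's laws with more than one degree of freedom. Symmetry is not required. Uniform laws do not belong to $\cF$, as is seen by letting $s\to0$ with $y$ near the left endpoint.

A \emph{weighting} $w$ consists of numbers $w_0\ge0$ and $w_\vartheta\ge0$ that sum to one, only finitely many being nonzero. Define
\[
h_m(x;w)=w_0+\sum_\vartheta w_\vartheta h_m(x;\vartheta),\qquad
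\K(P,m)=\sup_w\int\ln h_m(x;w)\,P(dx),
\]
and
\[
\MF(\underline F)=\sum_{i:\Delta_i>0}\frac{\Delta_i}{\K(F_i,\mu^*)}.
\]
To estimate $\K$ from $k$ outcomes, put $q=\lfloor k^{1/6}\rfloor$. Let $\Theta_k$ be the set of pairs $(y,s)$ of multiples of $1/q$ with $|y|\le q$ and $0<s\le q$. It has $d_k\le3k^{2/3}$ elements. Set
\[
\hat K_i(k,m)=\max_{w}\frac1k\sum_{j\le k}\ln h_m(X^i_j;w),\qquad
\alpha_k=\frac{(d_k+3)\ln(k+1)}{k},
\]
where the maximum is over weightings that use only the constant and kernels from $\Theta_k$. Note that $\alpha_k\to0$. As a function of $m$, $\hat K_i(k,m)$ is continuous and nondecreasing, vanishes for $m\le-q$, and tends to infinity.

\begin{tcolorbox}[colback=blue!1,arc=3pt]
\textbf{Policy $\mpi$}
\begin{itemize}
\item[i)] Begin with three samples of every bandit.
\item[ii)] At time $t+1>3N$, choose a bandit $i$ maximizing $u_i(t,T^i_\pi(t))$, where $u_i=\min(v_i,\tilde v_i)$ and
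\begin{align*}
v_i(t,k)&=\min_{y\ge-\sqrt k}\Big\{y+t^{1/(k-2)}\sqrt{S_i^2(k)+(\bar X^i_k-y)^2}\Big\},\\
\tilde v_i(t,k)&=\max\Big\{m:\ \hat K_i(k,m)\le\frac{\ln t}{k-2}+\alpha_k\Big\}.
\end{align*}
\end{itemize}
\end{tcolorbox}

Ties go to the smallest label. The policy is given no horizon, scale or moment bound. We prove three results.
\begin{itemize}
\item The remainder in \eqref{eq:chk} can be replaced by an explicit constant. For $\mpi$ this needs neither normality, nor independence, nor identical distributions (Theorem \ref{thm:finite}).
\item $\mpi$ is asymptotically optimal on the whole of $\cF_b$. The optimal constant is $\MF$, which reduces to $\MBK$ for normal bandits (Theorem \ref{thm:opt}).
\item $\cF$ is maximal. Mixing any density from outside $\cF$ into a suitable normal bandit forces polynomial regret on every policy that is optimal for normal bandits (Theorem \ref{thm:max}).
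\end{itemize}

\medskip\noindent{\bf Remark 1.}
The expression minimized in $v_i$ is convex in $y$. Its unconstrained minimizer is $\bar X^i_k-S_i(k)/\sqrt{t^{2/(k-2)}-1}$, and its value there is exactly the index of $\cpi$. Thus $v_i$ has a closed form, is never smaller than that index, and agrees with it whenever this minimizer is at least $-\sqrt k$. The second index $\tilde v_i$ requires a concave maximization over a simplex and a search in $m$. The first index yields the constant remainder, and the second yields optimality for non-normal laws.

\medskip
For normal bandits of unknown variances, the constant $\MBK$ is also attained by Thompson sampling with suitable priors \citep{ht14}, by a subsampling policy \citep{chan20}, and by a minimum empirical divergence policy \citep{bsh23}. These guarantees assume i.i.d.\ normal outcomes, and we know of no earlier bounded remainder in this model. Bounded or negative second order terms are available when the variance is known \citep{rz24} or the support has a known bound \citep{ht15}. For heavy tails, \citet{lat17} assumes a known bound on the kurtosis, and \citet{ajk21} obtain asymptotic optimality under a known moment bound. \citet{ram26} characterizes, in terms of sequential tests, the i.i.d.\ models in which \eqref{eq:bk} is attainable. Our question is which models leave the normal constant unchanged, and what the constant is elsewhere in such a model. \citet{fg21} showed by change of measure that misspecified optimal policies can have polynomial regret, and Theorem \ref{thm:max} uses the same mechanism.

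Several of our tools come from earlier work. \citet{glh24} show that the likelihood ratio of $N(\mu,\sigma^2)$ to $N(0,\sigma^2+\mu^2)$ has expectation at most one under every centered normal law. By Proposition \ref{prop:K}(a) below, this is the normal case of \eqref{eq:class} for the relevant kernels. It is related to the validity of the $t$-test for scale mixtures \citep{sz06}. Writing the infimum in \eqref{eq:bk} as a maximal expected logarithm follows \citet{ht10} and \citet{ajk21}. Our bound on $\hat K_i$ is the counting argument for universal portfolios \citep{co96}, and the proof of Proposition \ref{prop:K}(c) begins by constructing a reverse information projection \citep{li99,lrr25}.

Section \ref{sec:main} states and proves the three theorems. Section \ref{sec:comp} shows that $\mpi$ has a strictly smaller leading constant than $\cpi$ on non-normal scale mixtures. Supporting propositions are proved in the Appendix.

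\section{The Optimality Theorems and Finite Horizon Bounds}\label{sec:main}

Two elementary facts will be used repeatedly. By Jensen's inequality, for bounded $f\ge0$,
\begin{equation}\label{eq:dv}
\int\ln f\,dP\le\I(P;F)+\ln\int f\,dF.
\end{equation}
Also, for any $f\ge0$,
\begin{equation}\label{eq:mix}
\int f\,dP>1\quad\Longrightarrow\quad\int\ln(1-p+pf)\,dP>0\ \text{ for all small }p>0.
\end{equation}
This follows by monotone convergence, since $p^{-1}\ln(1-p+pf)$ is bounded below for $p\le1/2$ and increases to $f-1$ as $p\downarrow0$.

\begin{proposition}\label{prop:K}
Let $P$ have finite mean $\mu$, let $m\in\mathbb R$, and put $\Delta=m-\mu$.
\begin{itemize}
\item[(a)] If $P$ has variance $\sigma^2\in(0,\infty)$, then $\int\ln h_m(x;\vartheta)\,P(dx)\le\frac12\ln(1+\Delta_+^2/\sigma^2)$ for all $\vartheta$. If $\Delta>0$, equality holds at
\begin{equation}\label{eq:y0}
y_0=\mu-\sigma^2/\Delta,\qquad s_0^2=\sigma^2+\sigma^4/\Delta^2,
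\end{equation}
and $h_m(\cdot\,;y_0,s_0)$ is the likelihood ratio of $N(\mu,\sigma^2)$ to $N(m,\sigma^2+\Delta^2)$.
\item[(b)] If $\Delta>0$, then $\K(P,m)>0$. If also $P=N(\mu,\sigma^2)$, then $\K(P,m)=\frac12\ln(1+\Delta^2/\sigma^2)$.
\item[(c)] If $\Delta>0$ and $P$ has a bounded density, then
\[
\K(P,m)=\inf\{\I(P;F):F\in\cF_b,\ \mu(F)>m\}.
\]
\end{itemize}
\end{proposition}

The next two results allow dependent outcomes. Let $(\mathcal H_t)$ be a filtration such that the first $t$ outcomes, and hence $\pi(t+1)$, are $\mathcal H_t$-measurable. The \emph{conditional laws} of bandit $i$ are the laws of the outcome at time $t+1$ given $\mathcal H_t$, on the event $\pi(t+1)=i$. They may depend on the past in any way, provided that each has mean $\mu_i$.

Fix an optimal bandit, labeled $*$, and a horizon $n\ge3N$. For $\epsilon>0$, let $\Lambda(\epsilon)$ be the last $t\in[3N,n-1]$ at which the current index of bandit $*$ is below $\mu^*-\epsilon$. Put $\Lambda(\epsilon)=1$ if there is no such $t$.

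\begin{proposition}\label{prop:Lambda}
\begin{itemize}
\item[(a)] If all conditional laws of bandit $*$ lie in $\cF$, then under $\mpi$,
\[
\E\Lambda(\epsilon)\le\big(4+12(1+|\mu^*|)/\epsilon\big)^5.
\]
\item[(b)] If they all equal $N(\mu^*,\sigma_*^2)$, then $\E\Lambda(\epsilon)\le2+2\sigma_*^2/\epsilon^2$ under both $\mpi$ and $\cpi$.
\end{itemize}
\end{proposition}

The Appendix contains the proofs of both propositions.

\begin{theorem}\label{thm:finite}
Suppose that the conditional laws of bandit $*$ lie in $\cF$. Suppose that the conditional laws of each bandit with $\Delta_i>0$ have variance at most $\sigma_i^2$ and fourth central moment at most $\kappa\sigma_i^4$, where $\sigma_i>0$. Then for all $n\ge3N$,
\begin{equation}\label{eq:finite}
R_{\mpi}(n)\le\MBK(\underline\mu,\underline\sigma^2)\ln n+\sum_{i:\Delta_i>0}\Delta_i\Big(\frac{4\ln A_i+28+\kappa/2}{K_i}+2A_i+2k_i+12\Big),
\end{equation}
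where
\[
A_i=\big(4+48(1+|\mu^*|)/\Delta_i\big)^5,\qquad k_i=\big(\sigma_i^2/\Delta_i-\mu_i\big)_+^2.
\]
If the conditional laws of bandit $*$ all equal $N(\mu^*,\sigma_*^2)$, one may instead take $A_i=2+32\sigma_*^2/\Delta_i^2$. In that case \eqref{eq:finite} also holds for $\cpi$, with $k_i=0$.
\end{theorem}

With $\kappa=3$, the theorem covers normal bandits whose variances are chosen before each draw by an adversary. The inferior bandits must respect unknown ceilings $\sigma_i^2$, and the optimal bandit needs no ceiling. Constant variances are a special case, so by \eqref{eq:bk} the coefficient of $\ln n$ cannot be lowered. The last sentence of the theorem replaces the remainder in \eqref{eq:chk} by a constant for the original policy as well.

We postpone the proof until after the two asymptotic results, which concern i.i.d.\ outcomes.

\begin{theorem}\label{thm:opt}
If all $F_i$ have finite means and the law of some optimal bandit lies in $\cF$, then
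\[
\limsup_{n\to\infty}\frac{R_{\mpi}(n)}{\ln n}\le\MF(\underline F)<\infty.
\]
If all $F_i$ lie in $\cF_b$, then for every policy $\pi$ that is UFC on $\cF_b$,
\[
\lim_{n\to\infty}\frac{R_{\mpi}(n)}{\ln n}=\MF(\underline F)\le\liminf_{n\to\infty}\frac{R_\pi(n)}{\ln n}.
\]
When the variances $\sigma_i^2$ are positive and finite, $\MF(\underline F)\le\MBK(\underline\mu,\underline\sigma^2)$, with equality for normal bandits.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:opt}]
Fix $i$ with $\Delta_i>0$ and a number $0<K'<\K(F_i,\mu^*)$. Choose $w$ with $\int\ln h_{\mu^*}(x;w)\,F_i(dx)>K'$. After moving a small fraction of the weight to the constant, we may assume $w_0>0$. Then $\ln h_m(x;w)$ is bounded in $x$. It is also continuous in $m$ and in the finitely many pairs $\vartheta$ that $w$ uses, uniformly in $x$. Hence the integral still exceeds $K'$ at some level $m=\mu^*-\epsilon<\mu^*$, and rounding these pairs to $\Theta_k$ changes the integrand by $o(1)$ uniformly as $k\to\infty$.

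Since $\alpha_k\to0$, Hoeffding's inequality shows that $\Prob(\hat K_i(k,m)\le K'+\alpha_k)$ decays exponentially in $k$. Let $H$ be the last $k$ for which this event occurs, with $H=0$ if there is none. Then $\E H<\infty$.

Write $T=T^i_{\mpi}(n)$ and suppose that $T>3+H+\Lambda(\epsilon)$. Let $t+1\le n$ be the time of the last sample of bandit $i$, and put $k=T-1$. Since $t\ge k>\Lambda(\epsilon)$, the index of bandit $*$ at time $t$ is at least $m$. Bandit $i$ was chosen, so $\tilde v_i(t,k)\ge m$. Since $k>H$,
\[
K'+\alpha_k<\hat K_i(k,m)\le\frac{\ln n}{k-2}+\alpha_k.
\]
In all cases, therefore, $T\le3+H+\Lambda(\epsilon)+(\ln n)/K'$. Take expectations, apply Proposition \ref{prop:Lambda}(a), and let $K'\uparrow\K(F_i,\mu^*)$. Together with Proposition \ref{prop:K}(b), this proves the first assertion.

In particular $\mpi$ is UFC on $\cF$. The second assertion now follows from \eqref{eq:bk} and Proposition \ref{prop:K}(c), and the third from Proposition \ref{prop:K}(a) and (b).
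\end{proof}

\begin{theorem}\label{thm:max}
Let $F\notin\cF$ have a density and a finite mean $\mu$. There are a normal law $G$ of mean $\mu$ and numbers $p,c\in(0,1)$ and $m<\mu$ with the following property. Every policy $\pi$ that is asymptotically optimal on the normal class has $R_\pi(n)\ge n^c$ for all large $n$ when
\begin{equation}\label{eq:bad}
F_1=(1-p)G+pF,\qquad F_2=\cdots=F_N=N(m,1).
\end{equation}
Consequently, let $\mathcal C$ be any class of laws with densities and finite means that contains the normal laws and is closed under mixing two members of equal mean. There is a policy that is UFC on $\mathcal C$ and attains $\MBK$ on normal bandits if and only if $\mathcal C\subseteq\cF$.
\end{theorem}

\begin{proof}[Proof of Theorem \ref{thm:max}]
Some kernel $h=h_\mu(\cdot\,;\vartheta)$ has $\rho=\int h\,dF>1$. We first replace it by a kernel that is a ratio of normal densities. The law $d\tilde F=h\,dF/\rho$ has a mean $\tilde\mu$ and a variance $\tilde\sigma^2\in(0,\infty)$, and
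\[
\int\ln h\,d\tilde F=\ln\rho+\I(\tilde F;F)\in(0,\infty).
\]
By Proposition \ref{prop:K}(a), $\tilde\mu<\mu$. Put $P=N(\tilde\mu,\tilde\sigma^2)$, $G=N(\mu,\tilde\sigma^2+(\mu-\tilde\mu)^2)$ and $h_0=dP/dG$. The same proposition gives $\int\ln h_0\,d\tilde F\ge\int\ln h\,d\tilde F$. By \eqref{eq:dv}, therefore,
\[
\int\frac{dF}{dG}\,dP=\int h_0\,dF\ge\rho>1.
\]
By \eqref{eq:mix}, for some $p\in(0,1)$ the law $F_1$ in \eqref{eq:bad} satisfies
\[
\I(P;G)-\I(P;F_1)=\int\ln\Big(1-p+p\frac{dF}{dG}\Big)dP>0.
\]
Let $K(m)=\frac12\ln(1+(m-\tilde\mu)^2/\tilde\sigma^2)$, so that $K(\mu)=\I(P;G)$. By continuity there is $m\in(\tilde\mu,\mu)$ with $\gamma:=\I(P;F_1)/K(m)<1$.

Let $\Prob'$ refer to \eqref{eq:bad}, and let $\Prob$ refer to the normal instance obtained by replacing $F_1$ with $P$. In the latter only bandit 1 is inferior, so optimality gives $\E T^1_\pi(n)\sim(\ln n)/K(m)$. The divergence between the two laws of the history up to time $n$ is thus $\I(P;F_1)\,\E T^1_\pi(n)=(\gamma+o(1))\ln n$. The Bretagnolle--Huber inequality states that $\Prob(B)+\Prob'(B^c)\ge\frac12e^{-\I(\Prob;\Prob')}$ for every event $B$; see \citet[Lemma 15.1 and Theorem 14.2]{ls20} for both facts. With Markov's inequality it yields
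\[
\Prob'\big(T^1_\pi(n)\le n/2\big)\ge\tfrac12n^{-\gamma-o(1)}-O\big((\ln n)/n\big).
\]
Hence $R_\pi(n)\ge n^{1-\gamma-o(1)}$ under \eqref{eq:bad}, and we may take $c=(1-\gamma)/2$.

If $F\in\mathcal C\setminus\cF$, then all laws in \eqref{eq:bad} belong to $\mathcal C$. This proves the ``only if'' part of the last assertion. The ``if'' part is Theorem \ref{thm:opt}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm:finite}]
The loss in \eqref{eq:chk} comes from confining the sample mean and variance to small neighborhoods of their limits. We instead keep their fluctuations in a martingale, which has mean zero when sampling stops.

Fix an inferior bandit $i$ and drop its label from $X^i_j$, $\Delta_i$, $\sigma_i$, $K_i$ and $A_i$. Write $T=T^i_\pi(n)$ and $r=\Delta^2/(\sigma^2+\Delta^2)$, so that $2K=-\ln(1-r)\ge r$. Take $y_0,s_0$ from \eqref{eq:y0} with $\mu=\mu_i$. Then
\[
\mu^*-y_0=\frac\Delta r=s_0e^K,\qquad
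\frac{X_j-y_0}{s_0}=\sqrt{1-r}+\sqrt r\,Z_j,\quad\text{where } Z_j=\frac{X_j-\mu_i}{\sigma}.
\]
Let $\E_j$ denote expectation given the history just before the $j$th sample of this bandit. Define
\[
\zeta_j=\frac{\E_j(X_j-y_0)^2-(X_j-y_0)^2}{2s_0^2}
=-\sqrt{r(1-r)}\,Z_j-\frac r2\big(Z_j^2-\E_jZ_j^2\big),\qquad M_k=\sum_{j\le k}\zeta_j.
\]
The variance bound gives
\begin{equation}\label{eq:zeta}
\zeta_j\le\frac12-\frac{(X_j-y_0)^2}{2s_0^2}\le\frac12.
\end{equation}
By the Minkowski and Cauchy--Schwarz inequalities,
\[
\E_j\zeta_j^2\le r\big(\sqrt{1-r}+\tfrac12\sqrt{r\kappa}\big)^2\le r(1+\kappa/4)\le\nu K,\qquad\nu:=2+\kappa/2.
\]
The process $t\mapsto M_{T^i_\pi(t)}$ is a square integrable martingale, so
\begin{equation}\label{eq:wald}
\E M_T=0,\qquad \E M_T^2\le\nu K\,\E T.
\end{equation}

Put $\ell=\ln n+\nu/2$ and
\[
\Gamma=\frac8\Delta\int_0^{\Delta/4}\ln\Lambda(\epsilon)\,d\epsilon+3+K\big(6+k_i+\Lambda(\Delta/4)\big).
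\]
We claim that on every sample path
\begin{equation}\label{eq:path}
KT+M_T\le\ell+\frac{M_T^2}{4\ell}+\Gamma.
\end{equation}
Since $|M_T|\le\ell+M_T^2/(4\ell)$, this is immediate if $T\le3+k_i+\Lambda(\Delta/4)$.

Otherwise, let $t+1\le n$ be the time of the last sample of bandit $i$. Put $k=T-1$, and let $D\ge0$ be the amount by which the index of bandit $*$ at time $t$ falls short of $\mu^*$. Since $t\ge k>\Lambda(\Delta/4)$, we have $D\le\Delta/4$. Since $t\le\Lambda(\epsilon)$ for all $0<\epsilon<D$,
\begin{equation}\label{eq:D}
D\ln t\le\int_0^{\Delta/4}\ln\Lambda(\epsilon)\,d\epsilon.
\end{equation}
The index of bandit $i$ at time $t$ is at least $\mu^*-D$. The point $y_0$ is admissible in the definition of $v_i(t,k)$, because $k>k_i$. For $\cpi$ every $y$ is admissible, by Remark 1. For either policy, then,
\[
s_0e^K\Big(1-\frac{rD}\Delta\Big)=\mu^*-D-y_0\le t^{1/(k-2)}\Big(\frac1k\sum_{j\le k}(X_j-y_0)^2\Big)^{1/2}.
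\]
Let $\gamma=2D/\Delta\le1/2$. Concavity gives $\ln(1-rD/\Delta)\ge(D/\Delta)\ln(1-r)=-\gamma K$. Taking logarithms, and using $\ln x\le x-1$ and \eqref{eq:zeta}, we obtain
\[
(k-2)\big((1-\gamma)K+M_k/k\big)\le\ln t.
\]
Both $M_k/k$ and $\zeta_T$ are at most $1/2$. It follows that
\[
(1-\gamma)KT+M_T\le\ln t+3K+3/2.
\]
Divide by $1-\gamma$ and put $\gamma'=\gamma/(1-\gamma)\le\min(1,4D/\Delta)$. Then
\begin{align*}
KT+M_T&\le(1+\gamma')\ln t+6K+3+\gamma'|M_T|\\
&\le(1+\gamma')\ln t+\gamma'\ell+6K+3+\frac{M_T^2}{4\ell}\\
&\le\ell+2\gamma'\ln t+6K+3+\frac{M_T^2}{4\ell}.
\end{align*}
The last step uses $(1-\gamma')(\ell-\ln t)\ge0$. With \eqref{eq:D}, this proves \eqref{eq:path}.

Take expectations in \eqref{eq:path} and use \eqref{eq:wald}. With $x=\nu/(4\ell)\le1/2$ we get $(1-x)K\,\E T\le\ell+\E\Gamma$, and so
\[
K\,\E T\le(1+2x)\ell+2\,\E\Gamma=\ln n+\nu+2\,\E\Gamma.
\]
For either choice of $A$, Proposition \ref{prop:Lambda} gives $\E\Lambda(\epsilon)\le A\,(\Delta/(4\epsilon))^5$ when $\epsilon\le\Delta/4$. Jensen's inequality then yields
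\[
\E\Gamma\le2\ln A+13+K(6+k_i+A).
\]
Substituting, multiplying by $\Delta/K$ and summing over $i$ gives \eqref{eq:finite}.
\end{proof}

\section{A Comparison of $\mpi$ and $\cpi$}\label{sec:comp}

On normal bandits both policies have regret at most $\MBK\ln n+O(1)$. Away from normality they differ in the leading term, because $\cpi$ uses only two sample moments.

\begin{proposition}\label{prop:strict}
Let the outcomes be i.i.d., with each $F_i$ a normal scale mixture that has a density and a finite variance $\sigma_i^2$. If at least one inferior bandit is not normal, then
\[
\limsup_{n\to\infty}\frac{R_{\mpi}(n)}{\ln n}\le\MF(\underline F)<\MBK(\underline\mu,\underline\sigma^2)\le\liminf_{n\to\infty}\frac{R_{\cpi}(n)}{\ln n}.
\]
\end{proposition}

\begin{proof}
The first inequality is Theorem \ref{thm:opt}.

For the second, let the inferior bandit $i$ have the law of $\mu_i+\sqrt VZ$, with $Z$ standard normal and $V$ independent of $Z$ and not constant. Let $h_0=h_{\mu^*}(\cdot\,;y_0,s_0)$ be the kernel of Proposition \ref{prop:K}(a). For $v<s_0^2$, the function $J(v)=\E[1/h_0(\mu_i+\sqrt vZ)]$ is a positive multiple of
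\[
(s_0^2-v)^{-1/2}\exp\Big(\frac{(\mu_i-y_0)^2}{2(s_0^2-v)}\Big),
\]
which is strictly convex. For $v\ge s_0^2$ it is infinite. Also $J(\sigma_i^2)=1$, because $h_0$ is a likelihood ratio with numerator $N(\mu_i,\sigma_i^2)$. Since $\E V=\sigma_i^2$, Jensen's inequality gives $\int h_0^{-1}dF_i>1$. By \eqref{eq:mix}, for small $p$,
\[
\K(F_i,\mu^*)\ge\int\ln\big((1-p)h_0+p\big)\,dF_i>\int\ln h_0\,dF_i=K_i.
\]
For the other inferior bandits the weak inequality holds by Proposition \ref{prop:K}(a).

For the third, run $\cpi$. Some bandit is sampled at least $n/(2N)$ times during $(n/2,n]$. Let $t+1$ be the last of those times. By the strong law, the index of that bandit at time $t$ is almost surely at most $\mu^*+o(1)$ as $n\to\infty$. The same therefore holds for the index of every inferior bandit $i$. Almost surely $S_i(k)>0$ for all $k\ge3$, so this forces $T^i_\pi(t)\to\infty$. The strong law and the form of the index then give $T^i_\pi(t)\ge(1-o(1))(\ln n)/K_i$. Fatou's lemma completes the proof.
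\end{proof}

Theorem \ref{thm:opt} also applies where $\MBK$ is not defined. For example, $\mpi$ has logarithmic regret for Student bandits with between one and two degrees of freedom, whose variances are infinite.

\medskip\noindent{\bf Remark 2.}
The greater generality has costs. Unlike $\cpi$, the policy $\mpi$ depends on the origin and unit of measurement, although its leading constant does not. The general value of $A_i$ in Theorem \ref{thm:finite} is large, and $\alpha_k$ decays slowly, so we claim no practical gain at short horizons. The constant remainder is relative to $\MBK\ln n$. Where $\MF<\MBK$, we have proved only a remainder of $o(\ln n)$ relative to $\MF\ln n$.

\appendix
\section{Additional Proofs}

\begin{proof}[Proof of Proposition \ref{prop:K}]
(a) We may assume $y<m$. The integral equals
\[
\ln\frac{m-y}{s}+\frac12-\frac{\sigma^2+(\mu-y)^2}{2s^2}\ \le\ \frac12\ln\frac{(m-y)^2}{\sigma^2+(\mu-y)^2},
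\]
with equality at $s^2=\sigma^2+(\mu-y)^2$. The right side is negative if $\Delta\le0$. If $\Delta>0$, the Cauchy--Schwarz inequality gives $(m-y)^2\le(1+\Delta^2/\sigma^2)(\sigma^2+(\mu-y)^2)$, with equality at $y=y_0$. With $r=\Delta^2/(\sigma^2+\Delta^2)$ and $z=(x-\mu)/\sigma$, the logarithms of $h_m(x;y_0,s_0)$ and of the stated likelihood ratio both equal
\[
-\tfrac12\ln(1-r)+\tfrac r2(1-z^2)-\sqrt{r(1-r)}\,z.
\]

(b) We have $h_m(x;m-s,s)=g((m-x)/s)$, where $g(u)=e^{u-u^2/2}$ is Lipschitz and $g(0)=g'(0)=1$. By dominated convergence its $P$-integral is $1+\Delta/s+o(1/s)$ as $s\to\infty$. This exceeds one for large $s$, so \eqref{eq:mix} gives $\K(P,m)>0$.

Kernels are nondecreasing in the level. Hence \eqref{eq:class} and \eqref{eq:dv} give
\begin{equation}\label{eq:weak}
\K(P,m)\le\I(P;F)\qquad\text{for all }F\in\cF\text{ with }\mu(F)\ge m.
\end{equation}
For normal $P$, take $F=N(m,\sigma^2+\Delta^2)$ and combine this with (a).

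(c) One inequality is \eqref{eq:weak}. For the other we may assume $\K(P,m)<\infty$.

Let $\vartheta_1,\vartheta_2,\ldots$ be dense in $\mathbb R\times(0,\infty)$. Let $\mathcal S_d$ be the convex hull of the constant $1$ and the first $d$ kernels at level $m$. The functional $f\mapsto\int\ln f\,dP$ is upper semicontinuous in the weights, by Fatou's lemma. It therefore attains its maximum $J_d\in[0,\K(P,m)]$ over $\mathcal S_d$ at some $f_d$, and $\ln f_d\in L^1(P)$. By maximality and \eqref{eq:mix},
\[
\int\frac f{f_d}\,dP\le1\qquad\text{for all } f\in\mathcal S_d.
\]
For $d<d'$, Jensen's inequality gives
\[
\ln\cosh\Big(\frac12\int|\ln f_d-\ln f_{d'}|\,dP\Big)
\le\int\ln\frac{f_d+f_{d'}}{2\sqrt{f_df_{d'}}}\,dP\le\frac{J_{d'}-J_d}2.
\]
The sequence $J_d$ is nondecreasing and bounded. So $\ln f_d$ converges in $L^1(P)$ to some $\ln f_\infty$, and $\int\ln f_\infty\,dP\le\K(P,m)$. Apply Fatou's lemma along an almost surely convergent subsequence, and then again to pass from the dense sequence to all $\vartheta$. This gives
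\[
\int\frac{dP}{f_\infty}\le1,\qquad\int\frac{h_m(\cdot\,;\vartheta)}{f_\infty}\,dP\le1\quad\text{for all }\vartheta.
\]

For $0<\eta<1/2$ define $dQ=(1-2\eta)\,dP/\max(f_\infty,\eta)$. Its mass is at most $1-2\eta$. Since $Q\le P/\eta$, it has a finite first absolute moment and a density bounded by some $B$. For $m'>m$ and all $\vartheta$,
\[
\int h_{m'}(\cdot\,;\vartheta)\,dQ\le1-2\eta+\sqrt{2\pi e}\,(m'-m)B,
\]
which is at most $1-\eta$ if $m'$ is close to $m$. Proposition \ref{prop:complete} below provides $F\in\cF_b$ with mean $m'$ and $F\ge Q$. Therefore
\[
\I(P;F)\le\int\ln\max(f_\infty,\eta)\,dP-\ln(1-2\eta).
\]
As $\eta\downarrow0$ the right side tends to $\int\ln f_\infty\,dP\le\K(P,m)$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:Lambda}]
We drop the label $*$ from outcomes and indices. Put $m=\mu^*-\epsilon$, and let $\Omega_k$ be the event that bandit $*$ is sampled at least $k$ times by time $n$. All indices are nondecreasing in $t$, so
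\begin{equation}\label{eq:Lsum}
\E\Lambda(\epsilon)\le1+\sum_{k\ge3}\sum_{t\ge2}\Prob\big(\Omega_k,\ u(t,k)<m\big).
\end{equation}
Suppose each of $f_1,\ldots,f_k$ is the constant $1$ or a kernel at level $\mu^*$. Conditioning successively on the history before each sample and using \eqref{eq:class}, we get
\begin{equation}\label{eq:prod}
\E\Big[\one_{\Omega_k}\prod_{j\le k}f_j(X_j)\Big]\le1.
\end{equation}

\emph{The index $\tilde v$.} Expand $\prod_{j\le k}h_{\mu^*}(X_j;w)$ as a sum over sequences $(f_1,\ldots,f_k)$ drawn from the constant and the $d_k$ kernels. Group the sequences into classes according to how often each function occurs. There are at most $(k+1)^{d_k}$ classes. The sequences in a class $\mathcal T$ all have the same weight, which is thus at most $1/|\mathcal T|$, whatever $w$ is. By \eqref{eq:prod},
\[
\E\big[\one_{\Omega_k}e^{k\hat K(k,\mu^*)}\big]\le(k+1)^{d_k}.
\]
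Markov's inequality gives $\Prob(\Omega_k,\ \tilde v(t,k)<\mu^*)\le t^{-k/(k-2)}(k+1)^{-3}$. The total contribution to \eqref{eq:Lsum} is at most $\sum_{k\ge3}(k-2)/(2(k+1)^3)<1$.

\emph{The index $v$ in case (a).} For $\lambda\ge0$ put
\[
W(\lambda)=\frac1k\sum_{j\le k}\big(1-\lambda(m-X_j)\big)^2.
\]
For $\lambda,a>0$, the kernel with $y=m-1/\lambda$ and $s=\sqrt a/\lambda$ satisfies
\[
\prod_{j\le k}h_{\mu^*}(X_j;y,s)=(1+\lambda\epsilon)^ka^{-k/2}\exp\Big(\frac k2\Big(1-\frac{W(\lambda)}a\Big)\Big).
\]
Hence \eqref{eq:prod} gives
\begin{equation}\label{eq:chernoff}
\Prob\big(\Omega_k,\ W(\lambda)\le a\big)\le a^{k/2}(1+\lambda\epsilon)^{-k}.
\end{equation}

Let $B=1+|\mu^*|$, $\omega=t^{-2/(k-2)}<1$ and $\eta=\sqrt{\omega/k}<2/3$. If $v(t,k)<m$, the minimizing $y$ lies in $[-\sqrt k,m)$, and $\lambda'=1/(m-y)\ge1/(B\sqrt k)$ satisfies $W(\lambda')<\omega$. Since $W$ is a nonnegative quadratic with $W(0)=1$, it then has the form
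\[
W(\lambda)=W_0+(1-W_0)(\lambda/\hat\lambda-1)^2,\qquad\hat\lambda>0,\quad 0\le W_0<\omega.
\]
Replacing $\lambda'$ by $\max(\lambda',\hat\lambda)$, we see that $W\le\omega+\eta^2=\omega(1+1/k)$ on $[(1-\eta)\lambda',\lambda']$. This interval lies above $1/(3B\sqrt k)$ and has measure at least $\eta$ with respect to $d\lambda/\lambda$.

Put $\beta=\min(1,\epsilon/(3B))$ and $z=\beta/\sqrt k$. Integrating \eqref{eq:chernoff} against $d\lambda/\lambda$ with $a=\omega(1+1/k)$, we obtain
\[
\Prob\big(\Omega_k,\ v(t,k)<m\big)\le\frac{\sqrt e\,\omega^{k/2}}\eta\int_z^\infty\frac{dx}{x(1+x)^k}
\le\sqrt{ek}\;t^{-\frac{k-1}{k-2}}\,\frac{(1+z)^{-(k-1)}}{(k-1)z}.
\]
We have $\sum_{t\ge2}t^{-(k-1)/(k-2)}\le k-2$. Also $\ln(1+z)\ge3z/4$, because $z\le1/\sqrt3$, and $k-1\ge2k/3$. The contribution to \eqref{eq:Lsum} is therefore at most
\[
\frac{\sqrt e}\beta\sum_{k\ge3}ke^{-\beta\sqrt k/2}\le\frac{3\sqrt e}{2\beta}\int_0^\infty xe^{-\beta\sqrt x/2}\,dx=\frac{288\sqrt e}{\beta^5}.
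\]
Thus $\E\Lambda(\epsilon)\le2+475\beta^{-5}\le(4/\beta)^5$, which proves (a).

\emph{Case (b).} Extend the outcomes to an infinite i.i.d.\ sequence. By Remark 1 and the bound for $\tilde v$, it suffices to show that the double sum in \eqref{eq:Lsum} for the index of $\cpi$ is at most $2/\delta^2$, where $\delta=\epsilon/\sigma_*$.

Put $Y_j=(m-X_j)/\sigma_*$ and $\varrho^2=\sum_{j\le k}Y_j^2$. Define $\theta\in[-\pi/2,\pi/2]$ by $\sum_{j\le k}Y_j=\sqrt k\,\varrho\sin\theta$. The index of $\cpi$ is below $m$ exactly when $\theta>0$ and $t<(\cos\theta)^{-(k-2)}$.

The law of $(Y_1,\ldots,Y_k)$ has density $\exp(-k\delta^2/2-\delta\sqrt k\,\varrho\sin\theta)$ relative to the standard normal law. Under the latter, with expectation $\E_0$, the variables $\varrho$ and $\theta$ are independent and $\theta$ has density $b_k(\cos\theta)^{k-2}$. Here
\[
b_k=\frac{\Gamma(k/2)}{\sqrt\pi\,\Gamma((k-1)/2)},\qquad
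\E_0[1/\varrho]=\frac{\Gamma((k-1)/2)}{\sqrt2\,\Gamma(k/2)},
\]
with $\Gamma(\cdot)$ the gamma function. Using $\sin\theta\ge2\theta/\pi$, the sum over $t$ is at most
\[
e^{-k\delta^2/2}\,b_k\,\E_0\int_0^{\pi/2}e^{-\delta\sqrt k\,\varrho\sin\theta}\,d\theta
\le\sqrt{\frac\pi8}\,\frac{e^{-k\delta^2/2}}{\delta\sqrt k}.
\]
Bounding the sum over $k$ by the integral over $(0,\infty)$ gives $\pi/(2\delta^2)\le2/\delta^2$.
\end{proof}

It remains to show that a measure which satisfies the kernel constraints with room to spare can be completed to a member of $\cF_b$.

\begin{proposition}\label{prop:complete}
Let $m\in\mathbb R$ and $0<\eta<1$. Let $Q$ be a measure with a bounded density and a finite first absolute moment, such that $Q(\mathbb R)\le1-\eta$ and $\int h_m(\cdot\,;\vartheta)\,dQ\le1-\eta$ for all $\vartheta$. Then there is $F\in\cF_b$ with $\mu(F)=m$ and $F\ge Q$.
\end{proposition}

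\begin{proof}
We place the missing mass far above $m$, and then restore the mean with a very small mass much farther below $m$.

All measures are expressed in the variable $z=m-x$. With $\lambda=1/(m-y)$ and $a=(m-y)^2/s^2$, the nonzero kernels are
\[
g_a(\lambda z),\qquad g_a(u)=\sqrt{ea}\,e^{-a(1-u)^2/2},\qquad a,\lambda>0.
\]
We need a centered probability law $F\ge Q$ with a bounded density such that
\begin{equation}\label{eq:goal}
\int g_a(\lambda z)\,dF\le1\qquad\text{for all }a,\lambda>0.
\end{equation}
Maximizing over $a$ gives $g_a(u)\le1/|1-u|$. Also $g_a(u)\le g_a(0)$ for $u\le0$. Fix a compact interval $J\subset(0,\infty)$ containing $1$, outside which $g_a(0)\le\eta/2$. The positive constants $c,C,C_1,C_2$ below depend only on $J$.

\emph{Step 1: adding the missing mass.} Let $p=1-Q(\mathbb R)\ge\eta$. Let $U_A$ be the uniform law on $[-2A,-A]$, and put $F_0=Q+pU_A$. If $a\notin J$ or $\lambda A\ge2/\eta$, then $g_a(\lambda z)\le\eta/2$ on the support of $U_A$, so $\int g_a(\lambda z)\,dF_0\le1-\eta/2$. Otherwise, since the functions $g_a$, $a\in J$, are uniformly Lipschitz,
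\[
\int g_a(\lambda z)\,dF_0\le1-p+C_1\lambda\int|z|\,dQ+\frac p{1+\lambda A}
\le1-\lambda\Big(\frac{\eta^2A}3-C_1\int|z|\,dQ\Big).
\]
Fix $A$ so large that the last bracket is at least one and $b:=-\int z\,dF_0>0$. Then for every $\lambda_0>0$,
\begin{equation}\label{eq:slack}
\int g_a(\lambda z)\,dF_0\le1-\min(\eta/2,\lambda_0)\qquad\text{if }a\notin J\text{ or }\lambda\ge\lambda_0.
\end{equation}

\emph{Step 2: a sufficient condition for small $\lambda$.} Put $\psi(u)=\min(|u|^3,|u|)$ and $e_a(u)=g_a(u)-g_a(0)-g_a'(0)u$. The function $e_1(u)=e^{u-u^2/2}-1-u$ equals $-u^3/3+O(u^4)$ near zero, is negative for $u>0$, and is asymptotic to $-u$ as $|u|\to\infty$. Hence
\[
e_1(u)\le-c\,\psi(u_+)+C_2\,\psi(u_-).
\]
The derivatives $\partial_a\partial_ug_a(u)$ and $\partial_a\partial_u^2g_a(u)$ are bounded on $J\times\mathbb R$, and $g_a(0)=\sqrt{ae^{1-a}}$ has a unique, nondegenerate maximum at $a=1$. After adjusting the constants we therefore have, for $a\in J$,
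\[
|e_a(u)-e_1(u)|\le C_2|a-1|\min(u^2,|u|),\qquad g_a(0)\le1-c(a-1)^2.
\]
Let $F$ be a centered law. Write $\Psi_\pm=\int\psi(\lambda z_\pm)\,dF$ and $\Xi=\int\min(\lambda^2z^2,\lambda|z|)\,dF$. The linear term integrates to zero, so
\[
\int g_a(\lambda z)\,dF\le1-c\Psi_++C_2\Psi_-+C_2|a-1|\,\Xi-c(a-1)^2.
\]
The last two terms together are at most $C_2^2\Xi^2/(4c)$. Since $\min(u^2,|u|)^2=|u|\psi(u)$, the Cauchy--Schwarz inequality gives $\Xi^2\le\lambda(\Psi_++\Psi_-)\int|z|\,dF$. Thus
\[
\int g_a(\lambda z)\,dF\le1-c\Psi_++C\Psi_-+C\lambda(\Psi_++\Psi_-)\int|z|\,dF.
\]
With $L=1+2C/c$, the inequality in \eqref{eq:goal} therefore holds for all $a\in J$ at any $\lambda$ for which
\begin{equation}\label{eq:suff}
C\lambda\int|z|\,dF\le c/2\qquad\text{and}\qquad\Psi_+\ge L\Psi_-.
\end{equation}

\emph{Step 3: restoring the mean.} The function
\[
\varphi(\lambda)=L\int z_-\min(\lambda^2z^2,1)\,dF_0
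\]
is continuous and nondecreasing, and $\varphi(0+)=0$. Fix $\lambda_0>0$ such that $\varphi(\lambda_0)\le b/2$ and $2C\lambda_0\int z_-\,dF_0\le c/2$. Then fix $B\ge2A$ such that $17b/B\le\min(\eta/2,\lambda_0)$.

By the stated properties of $\varphi$, there is a finite random variable $V\ge B$ with
\[
\Prob(V\ge1/\lambda)\ge2\varphi(\lambda)/b\qquad\text{for all }\lambda\le\lambda_0.
\]
Let $\xi$ be the law of $VU$, where $U$ is uniform on $[1,2]$ and independent of $V$. Define
\[
b'=\frac b{1+\frac32A\int z^{-1}d\xi}\in[b/2,b],\qquad
G(dz)=\frac{b'}z\,\xi(dz),\qquad
F=Q+\big(p-G(\mathbb R)\big)U_A+G.
\]
Since $G(\mathbb R)\le b/B\le p$, the measure $F$ is a probability law and $F\ge Q$. Its density is bounded, because that of $\xi$ is at most $1/B$. Its mean is $-b+\frac32A\,G(\mathbb R)+b'=0$.

Let $a\in J$ and $\lambda\le\lambda_0$. On the negative half-line $F\le F_0$. Hence $\int|z|\,dF=2\int z_-\,dF\le2\int z_-\,dF_0$, and
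\[
L\Psi_-\le\lambda\varphi(\lambda)\le\lambda b'\,\Prob(V\ge1/\lambda)\le\int_{z\ge1/\lambda}\lambda z\,dG\le\Psi_+.
\]
So \eqref{eq:suff} holds, and with it the inequality in \eqref{eq:goal}.

For the remaining pairs, note that $\int_1^2g_a(\lambda u)\,du\le17$ for all $a,\lambda>0$. Indeed, the integral is at most $\sqrt{2\pi e}/\lambda$ if $\lambda\ge1/4$, and the integrand is at most $2$ if $\lambda<1/4$. Conditioning on $V$ gives
\[
\int g_a(\lambda z)\,dG\le17b/B\le\min(\eta/2,\lambda_0).
\]
Since $F\le F_0+G$, this and \eqref{eq:slack} complete the proof of \eqref{eq:goal}.
\end{proof}

\end{document}
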